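# A Critical Depth for Online SGD in the Multiscale Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multiscale Single-Index Model of depth $K$ and local scale $d$, gradient ascent on the correlation objective needs a time of order $d^{K/2-1}$ to find the teacher. We ask what the student does in the meantime. It follows the zeroth Wiener chaos of the target, that is, the mean label, which is of order $1/d$ even when the activation is exactly centered. The sums and third moments of its filters then ascend an explicit polynomial of degree $K-1$, and this flow can blow up in time of order $d$.

For $K\ge5$ the blow-up comes first. We prove that it saturates the output neuron and freezes online SGD near its initialization for $\exp(d^{1/(2K)})$ steps. This has probability bounded away from zero for every skewed sigmoid. It has probability tending to one when $\mathbb E\phi''(G)=0$, a class that contains arbitrarily small perturbations of $\tanh$. In particular, the all-depth SGD recovery theorem of Bruna (2026) is false as stated. The threshold is sharp: for $K\in\{3,4\}$, weak recovery from $O(d^{K-1})$ samples has probability bounded below. Subtracting the empirical mean of the labels restores this guarantee at every depth.

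## 1 Introduction

The theory of feature learning in shallow networks rests on a simple picture of the search phase. Online SGD starts with an overlap of order $d^{-1/2}$ with the planted direction, nothing visible happens for a long time, and the overlap eventually escapes [BGJ21]. For one neuron with Gaussian inputs, rotation invariance guarantees that the population objective depends on nothing but this overlap.

The Multiscale Single-Index Model (MSIM) [OS18, Bru26] carries this picture to depth $K$. A Gaussian tensor is contracted one mode at a time with a filter in $S^{d-1}$, and an activation $\phi$ follows each contraction. The correlation between a teacher $f_\theta$ and a student $f_w$ resembles the product of their $K$ overlaps, as in Tensor PCA. The search phase therefore lasts a time $d^{K/2-1}$, where time means step size times number of steps.

A deep network is not rotation invariant, however, so the student has other ways to increase its objective. We ask: *what does the student learn while it waits for the teacher's signal, and is it still trainable when the signal arrives?*

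The answer comes from the first term of the decomposition

$$\mathcal L(w)=\mathbb E[y\,f_w(X)]=\bar y\;\mathbb Ef_w+\operatorname{Cov}(f_\theta,f_w),\qquad \bar y:=\mathbb Ey. \tag{1}$$

From the second layer on, the preactivations are only approximately Gaussian, so both $\bar y$ and $\mathbb Ef_w$ are of order $1/d$. This looks negligible, but it does not become smaller with depth, whereas the covariance does. Moreover, each filter multiplies the mean of its input by the sum of its own entries, and a displacement of size $d^{-1/2}$ changes that sum by order one. The student can thus amplify its mean enormously while barely moving. It does so in time of order $d$, which is shorter than $d^{K/2-1}$ exactly when $K\ge5$. We prove that this comparison determines the fate of online SGD.

**Related Works.** The model is due to Oymak and Soltanolkotabi [OS18], who learn it by tensor decomposition. The closest work is [Bru26]. It develops Edgeworth expansions of the chaoses of order at least one in terms of power sums of the filters, and states that correlation SGD recovers the teacher from $\widetilde O(d^{K-1})$ samples at every depth. We take the model, the algorithm and the use of power sums from that paper. Section 2.2 explains the conflict with its SGD theorem. Dai and Bruna [DB26] prove recovery under the square loss for $K=2$.

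The decomposition of summary statistics into drift, martingale and retraction terms follows Ben Arous, Gheissari and Jagannath [BGJ21, BGJ22]. Gheissari and Jagannath [GJ25] show that non-Gaussian data can change SGD at the fluctuation scale. Other lower bounds for gradient methods concern shallow multi-index models [BS26], or linear networks whose depth tends to infinity [Sha19, DH19].

That nonzero means harm training is an old empirical lesson [LBOM98]. Glorot and Bengio [GB10] observed that the mean of the logistic function drives the top hidden layer into saturation. Brock, De and Smith [BDS21] traced mean shifts at initialization to the sums of the weights. In those works the activation has a mean of order one. Here it is exactly centered, the shift vanishes at initialization as $d\to\infty$, and training creates it.

**Notation.** We write $G\sim N(0,1)$ and $\langle h\rangle=\mathbb Eh(G)$. For $c\in\mathbb R^d$, $\|c\|$ is the Euclidean norm and $\|c\|_*=\|c\|+|\sum_jc(j)|$. The entrywise product is $\odot$. For a random variable, $U\preceq\lambda$ means that $\|U\|_{L^r}\le C_r\lambda$ for every $r<\infty$. By Hölder's inequality, such bounds can be multiplied. Throughout, $K\ge3$ and $\phi$ are fixed, $d\to\infty$, and $\widetilde O$ hides powers of $\log d$.

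## 2 Setup and Main Results

### 2.1 The model and the algorithm

Let $X\in(\mathbb R^d)^{\otimes K}$ have independent $N(0,1)$ entries. For $w=(w_1,\dots,w_K)\in(S^{d-1})^K$, put $Z^{(0)}=X$ and

$$Y^{(k)}_{i_{k+1},\dots,i_K}=\sum_{j=1}^dw_k(j)Z^{(k-1)}_{j,i_{k+1},\dots,i_K},\qquad Z^{(k)}=\phi(Y^{(k)}),\qquad f_w(X)=Z^{(K)}.$$

The teacher $\theta$ and the initial student $w^0$ are independent and uniform on $(S^{d-1})^K$. The overlaps are $m_k=\langle\theta_k,w_k\rangle$. Unless stated otherwise, the label is $y=f_\theta(X)$. Each step of online spherical SGD draws a fresh sample and updates all layers:

$$w_k^{n+1}=\frac{w_k^n+\eta g_k}{\|w_k^n+\eta g_k\|},\qquad g_k=y\,(I-w_kw_k^\top)\nabla_{w_k}f_w(X)\Big|_{w=w^n}. \tag{2}$$

With $\eta=\eta_0d^{-K/2}$, this is the algorithm of [Bru26].

**Assumption 2.1 (Sigmoid).** The function $\phi$ is smooth, with $\langle\phi\rangle=0$ and $\langle\phi^2\rangle=1$. It satisfies $0<\phi'(u)\le Ce^{-c|u|}$, and $|\phi^{(r)}|\le C_r\phi'$ for all $r\ge2$.

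This assumption is in force throughout, and it implies the hypotheses on $\phi$ in [Bru26]. Put $\kappa=\langle\phi'\rangle>0$ and $\nu=\langle\phi''\rangle$, and let $\chi_r$ be the $r$-th cumulant of $\phi(G)$.

**Assumption 2.2 (Skewness).** $\chi_3\langle\phi'''\rangle\ne0$.

We will also meet the condition $\nu=0$. Every sigmoid has a translate that satisfies it, obtained by maximizing the gain $b\mapsto\mathbb E\phi'(G+b)$.

### 2.2 Main Results

**The mean-shift polynomial.** The relevant summary statistics do not involve the teacher:

$$p_k=\sum_jw_k(j),\qquad t_k=d\sum_jw_k(j)^3,\qquad q_k=\frac{t_k-3p_k}{\sqrt{18}},\qquad x(w)=(p_k,q_k)_{2\le k\le K}.$$

For uniform $w$, the vector $x(w)$ converges in law to a centered Gaussian vector $\xi$ with independent coordinates. The $p_k$ have limiting variance $1$ and the $q_k$ have limiting variance $1/3$.

Define polynomials in $x$ by $\alpha_1=\beta_1=0$ and, for $k\ge2$,

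$$\mathsf A_k[h]=\langle h'\rangle\,p_k\alpha_{k-1}+\frac{\langle h''\rangle}2\beta_{k-1}+\frac{\chi_3\langle h'''\rangle}6t_k+\frac{\chi_4\langle h''''\rangle}8,\qquad \alpha_k=\mathsf A_k[\phi],\quad\beta_k=\mathsf A_k[\phi^2]. \tag{3}$$

The *mean-shift polynomial* is $Q=\alpha_K$. Each $\mathsf A_k[h]$ has degree at most $k-1$, and the part of $Q$ of degree $K-1$ is

$$\tfrac16\chi_3\langle\phi'''\rangle\kappa^{K-2}\;t_2\,p_3\cdots p_K.$$

Theorem 3.2 shows that $\mathbb Ef_w\approx Q(x(w))/d$. Section 4 defines the probability $\mathfrak p(Q)$ that the associated gradient flow blows up with $t_2,p_3,\dots,p_K$ all diverging at the same rate.

**Saturation from depth five on.**

**Theorem 2.3 (Saturation, informal).** *Let $K\ge5$, let $\phi$ be skewed, and let $\eta=O(d^{-5/2})$. With probability at least $\mathfrak p(Q)-o(1)$, all overlaps stay below $d^{-1/5}$ up to time $\exp(d^{1/(2K)})$, and from time $d\log d$ until then the student is nearly constant. Moreover, $\mathfrak p(Q)>0$ always, and $\mathfrak p(Q)=1$ if $\nu=0$.*

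The formal statements are Theorems 4.2 and 5.1. For the normalized $\tanh(u+b)$, the probability $\mathfrak p(Q)$ tends to one as $b\to0$ with $b\neq0$ (Example 4.3).

**Sharpness and a remedy.**

**Theorem 2.4 (Weak recovery, informal).** *Let $\eta=\eta_0d^{-K/2}$. Suppose that $K\le4$, or that $\phi$ is odd, or that an empirical mean is subtracted from the labels. Then, with probability bounded below, all overlaps reach a positive constant within $O(d^{K-1})$ steps.*

The formal statement is Theorem 6.1. For a skewed sigmoid with $\nu=0$, the largest depth that (2) can train at this step size is thus exactly four. At larger depths, shifting the labels by $O(1/d)$ turns a stretched-exponential lower bound into a polynomial upper bound.

**Relation to [Bru26].** Theorem 6.1 and Corollary 6.22 of [Bru26] assert recovery with probability bounded below for every $K$. Our results contradict this for each $K\ge5$. The step that fails is Proposition 6.7 there, whose proof assumes that every Edgeworth term in the gradient for one layer contains a factor $O(m_k)$ from each other layer. The first term of (1) does not. At initialization its gradient has norm of order $d^{-3/2}$, while a product of $K-1$ overlaps has order $d^{-(K-1)/2}$.

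The spectral, approximation and linear-student results of [Bru26] do not involve this term. The uncentered cases of Theorem 2.4 fall within the statement of [Bru26, Theorem 6.1], but for the reason just given we prove them independently.

## 3 Zeroth Wiener Chaos and the Covariance

### 3.1 Preliminaries

Write $Y_k$ and $Z_k=\phi(Y_k)$ for one node of layer $k$. Then $Y_k=\sum_jw_k(j)Z_{k-1,j}$, where the children are iid and depend on disjoint parts of $X$. For iid variables $U_j\preceq\lambda$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\sum_jc(j)(U_j-\mathbb EU_j)\preceq\|c\|\lambda,\qquad\sum_jc(j)U_j\preceq\|c\|_*\lambda. \tag{4}$$

Both $Y_k$ and $Z_k$ are $O(1)$-Lipschitz in $X$, so their fluctuations are uniformly subgaussian.

Call a smooth function $h$ *tame* if $|h^{(r)}(u)|\le C_re^{C|u|}$ for all $r\ge0$. Define the *shift* and the *gain* of the output neuron by

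$$b=\mathbb EY_K,\qquad\Gamma=\mathbb E\phi'(Y_K).$$

Since $\log\phi'$ is Lipschitz, we have, uniformly in $w$,

$$\Gamma\asymp\phi'(b),\qquad \phi^{(r)}(Y_K)\preceq\Gamma\ \ (r\ge1),\qquad \phi'(b+\cdot)/\Gamma\ \text{ is tame}. \tag{5}$$

We use the following form of the classical cumulant expansion [Bar86, KKP96].

**Lemma 3.1.** *Let $(U,Z)$ be independent of $V$, where $Z$ and $V$ have bounded subgaussian norms. Let $Y=V+\omega Z$ with $|\omega|\le1$. For tame $h$ and fixed $L$,*

$$\mathbb E[Uh(Y)]=\sum_{r=0}^L\frac{\omega^r}{r!}\operatorname{cum}(U,\underbrace{Z,\dots,Z}_r)\,\mathbb Eh^{(r)}(Y)+O\big(|\omega|^{L+1}\|U\|_{L^2}\big).$$

*The same holds, with multi-indices, when $V,Z,\omega\in\mathbb R^2$ and $Y=V+\omega\odot Z$.*

*Proof.* Denote the cumulants by $c_r$. The relation $\mathbb E[UZ^n]=\sum_r\binom nrc_r\mathbb EZ^{n-r}$ shows that the left side and the sum have the same $\omega$-derivatives at $0$ up to order $L$. Their derivatives of order $L+1$ are $O(\|U\|_{L^2})$. Taylor's theorem gives the claim, in one or two variables. ∎

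### 3.2 A structure theorem for the mean

We need an expansion that stays valid while $x$ grows polynomially in $d$. Put

$$R=R(w)=1+|x(w)|,\qquad R_*=d^{\zeta},\qquad\zeta=\min\Big\{\frac27,\frac2{2K-3}\Big\}.$$

Call $w$ *regular* if $R\le R_*$ and $d^2\|w_k\|_6^6\le17$ for all $k$. For regular $w$ we have $R^{K-2}=o(d)$, $R=o(\sqrt d)$, and $\|w_k\|_r^r=O(d^{1-r/2})$ for $r\le6$.

For a tangent vector $v=(v_1,\dots,v_K)$ at $w$, a dot denotes the derivative $\partial_v$. Regularity gives $|\dot x|\le C\sqrt d\,\|v\|$.

In the next theorem, the constant $\chi_4/8$ in (3) is read as $\chi_4d\|w_k\|_4^4/24$ and treated as a frozen coefficient. Whenever $d\|w_k\|_4^4\to3$, the difference is absorbed by the error terms.

**Theorem 3.2 (Mean-shift expansion).** *Let $h$ be tame. Uniformly over regular $w$ and tangent $v$, for $2\le k\le K-1$,*

$$d\,\big(\mathbb Eh(Y_k)-\langle h\rangle\big)=\mathsf A_k[h](x)+o(R^{k-1}), \tag{6}$$

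$$d\,\partial_v\mathbb Eh(Y_k)=\langle\nabla\mathsf A_k[h](x),\dot x\rangle+o(R^{k-2})|\dot x|+O(R^{k-2})\|v\|. \tag{7}$$

*If $R$ is bounded, (6) also holds for $k=K$. For all regular $w$,*

$$d\,\partial_v\mathbb Ef_w=\frac\Gamma\kappa\Big[\langle\nabla Q(x),\dot x\rangle+o(R^{K-2})|\dot x|+O(R^{K-2})\|v\|\Big], \tag{8}$$

$$\dot Y_k\preceq\|v\|+R^{k-2}|\dot x|/d\qquad(1\le k\le K). \tag{9}$$

*Proof.* We induct on $k$. The variable $Y_1$ is standard Gaussian for every unit vector $w_1$, so the left sides of (6) and (7) vanish at $k=1$. Also $\dot Y_1\preceq\|v\|$.

Let $k\ge2$, and write $Y=Y_k$, $Z=Z_{k-1}$ and $\mu=\mathbb EZ$. By induction,

$$d\mu=\alpha_{k-1}+o(R^{k-2}),\qquad d(\operatorname{Var}Z-1)=\beta_{k-1}+o(R^{k-2}).$$

In particular $\mu=o(1)$. Applying the induction hypothesis to powers of $\phi$ shows that the cumulants $c_3,c_4$ of $Z$ tend to $\chi_3,\chi_4$.

*Step 1: values.* In the cases covered by (6), $\mathbb EY=p_k\mu=O(R^{k-1}/d)=o(1)$. Lyapunov's central limit theorem and the subgaussian tails then give $\mathbb E\psi(Y)\to\langle\psi\rangle$ for every tame $\psi$.

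Take $\psi(u)=-\int_0^1\mathbb Eh'(su+\sqrt{1-s^2}G)\,ds$. This function is tame, solves Stein's equation $\psi'-u\psi=h-\langle h\rangle$, and has $\langle\psi^{(r)}\rangle=-\langle h^{(r+1)}\rangle/(r+1)$. Apply Lemma 3.1 with $L=3$ to each term of $\mathbb E[Y\psi(Y)]=\sum_jw_k(j)\mathbb E[Z_j\psi(Y)]$. We obtain

$$\langle h\rangle-\mathbb Eh(Y)=p_k\mu\,\mathbb E\psi(Y)+(\operatorname{Var}Z-1)\mathbb E\psi'(Y)+\frac{c_3t_k}{2d}\mathbb E\psi''(Y)+\frac{c_4\|w_k\|_4^4}6\mathbb E\psi'''(Y)+O(d^{-3/2}).$$

This proves (6).

*Step 2: the derivative of a node.* We have

$$\dot Y=\sum_jv_k(j)Z_j+\sum_jw_k(j)\dot Z_j. \tag{10}$$

By induction, and since $\dot\mu=0$ when $k=2$,

$$\mathbb E\dot Y=\dot p_k\mu+p_k\dot\mu=O\big(R^{k-2}(|\dot x|+\|v\|)/d\big). \tag{11}$$

Bounding the centered sums by (4) gives (9).

*Step 3: gradients.* Insert (10) into $\partial_v\mathbb Eh(Y)=\mathbb E[\dot Yh'(Y)]$ and use Lemma 3.1 with $L=2$. For the first sum, use

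$$\langle v_k,w_k\rangle=0,\qquad\langle v_k,w_k^{\odot2}\rangle=\frac{\dot t_k}{3d},\qquad\sum_j|v_k(j)||w_k(j)|^3=O(\|v\|/d).$$

For the second, use $\operatorname{Cov}(\dot Z,Z)=\frac12\partial_v\operatorname{Var}Z$, and treat the term carrying $\sum_jw_k(j)^3=O(R/d)$ as an error. The result is

$$\partial_v\mathbb Eh(Y)=\partial_v(p_k\mu)\,\mathbb Eh'(Y)+\frac{\partial_v\operatorname{Var}Z}2\,\mathbb Eh''(Y)+\frac{c_3\dot t_k}{6d}\,\mathbb Eh'''(Y)+O\Big(\frac{\|v\|+R\|\dot Z\|_{L^2}}d\Big). \tag{12}$$

For $k=2$, the law of $Y$ does not depend on $w_1$. The second sum then contributes exactly zero, and the error $R\|\dot Z\|_{L^2}$ is absent. For $k\ge3$, (9) bounds that error by $CR\|v\|+CR^{k-2}|\dot x|/d$. Substituting the induction hypotheses in (12) proves (7).

*Step 4: the output neuron.* By (5), identity (12) holds for $k=K$ and $h=\phi$, with the error multiplied by $\Gamma$. Its first coefficient is exactly $\Gamma$, and the other two are $O(\Gamma)$.

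It suffices to prove (8) along sequences where $R$ is bounded or $R\to\infty$. In the first case, $\mathbb E\phi^{(r)}(Y)/\Gamma\to\langle\phi^{(r)}\rangle/\kappa$, and we conclude as in Step 3. In the second case, the last two main terms of (12) contribute $O(R^{K-3})(|\dot x|+\|v\|)$ to the bracket in (8). So do their counterparts in $\nabla Q$, and both are absorbed by the errors. ∎

### 3.3 The covariance is of product size

For regular $\theta$ and $w$, put

$$\mathsf e=d^{-1/2}+\max_k|m_k|,\qquad\mathsf e_v=\max_k\|\theta_k\odot v_k\|_*\le2\|v\|.$$

Regularity gives $\|\theta_k\odot w_k\|=O(d^{-1/2})$, and hence $\|\theta_k\odot w_k\|_*=O(\mathsf e)$.

**Lemma 3.3.** *For regular $\theta$ and $w$, with $\sigma_v=\|v\|+R^{K-2}|\dot x|/d$,*

$$|\partial_v\operatorname{Cov}(f_\theta,f_w)|\le C\,\Gamma\,\big(\mathsf e^{K-1}\mathsf e_v+\mathsf e^K\sigma_v\big).$$

*Proof.* Let $X'$ be an independent copy of $X$. Evaluate the teacher's nodes $Y_k^\theta,Z_k^\theta$ at $\rho X+\sqrt{1-\rho^2}X'$, and the student's nodes at $X$. Let $N_k$ be the inner product of the gradients of $Z^\theta_k$ and $Z_k$ with respect to their own inputs. The Gaussian covariance identity (see [Cha14]) states that

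$$\operatorname{Cov}(f_\theta,f_w)=\int_0^1\mathbb EN_K\,d\rho.$$

Gradients of distinct children have disjoint supports. Hence $N_0=1$ and

$$N_k=D_k\sum_j\theta_k(j)w_k(j)N_{k-1,j},\qquad D_k=\phi'(Y_k^\theta)\phi'(Y_k), \tag{13}$$

with iid $N_{k-1,j}$. Differentiating gives

$$\dot N_k=\dot D_k\sum_j\theta_k(j)w_k(j)N_{k-1,j}+D_k\sum_j\theta_k(j)v_k(j)N_{k-1,j}+D_k\sum_j\theta_k(j)w_k(j)\dot N_{k-1,j}. \tag{14}$$

We have $D_k\preceq1$, and $\dot D_k\preceq\sigma_v$ by (9). Induction with (4) yields

$$N_k\preceq\mathsf e^k,\qquad\dot N_k\preceq\mathsf e^{k-1}\mathsf e_v+\mathsf e^k\sigma_v. \tag{15}$$

At $k=K$, the bounds on $D_K$ and $\dot D_K$ gain a factor $\Gamma$ by (5). ∎

## 4 Warmup: The Limiting Flow

Let $K\ge5$. Let $\mathcal P$ be the set of polynomials in $x$ of degree $K-1$ whose top homogeneous part is a nonzero multiple of $t_2p_3\cdots p_K$. Under Assumption 2.2, both $Q$ and $-Q$ belong to $\mathcal P$.

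A point is *explosive* for $P\in\mathcal P$ if the maximal forward solution of $x'=\nabla P(x)$ from that point satisfies $|x|\to\infty$ and $\liminf P(x)/|x|^{K-1}>0$. With $\xi'$ an independent copy of $\xi$, define

$$\mathfrak p(P)=\mathbb P\big(\xi\text{ is explosive for }\operatorname{sgn}(P(\xi'))\,P\big).$$

Here $\xi$ stands for the student and $\xi'$ for the teacher, whose mean sets the direction of the flow. Multiplying $P$ by a nonzero constant does not change $\mathfrak p(P)$.

A *$\delta$-solution* is a Lipschitz curve with $|x'-\nabla P(x)|\le\delta(1+|x|)^{K-2}$ almost everywhere.

**Lemma 4.1 (Explosion is stable).** *The explosive points of $P\in\mathcal P$ form a nonempty open set. For each such point $x_0$ there are $\delta,c,C>0$ such that every $\delta$-solution on an interval $[0,S]$ with $|x(0)-x_0|<\delta$ satisfies*

$$S\le C,\qquad\int_0^S(1+|x|)^{K-2}ds\le C(1+|x(S)|),\qquad P(x(S))\ge c|x(S)|^{K-1}\ \text{ if }|x(S)|\ge C.$$

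*Proof.* The top part $H$ of $P$ is a multiple of a product of $K-1$ orthonormal linear forms. By Lagrange multipliers, its only positive critical value on the unit sphere is its maximum $H_*$. Fix $c_0\in(0,H_*)$, and put $\Phi=H/|x|^{K-1}$.

For $|x|\ge A$, a $\delta$-solution satisfies $x'=\nabla H+O((\delta+1/A)|x|^{K-2})$. Near $\{\Phi=c_0\}$, the tangential part of $\nabla H$ has norm at least $c_1|x|^{K-2}$. For $A$ large and $\delta$ small, this gives $\Phi'>0$ there. Euler's identity also gives

$$|x|'\ge c_0|x|^{K-2}\qquad\text{on }\mathcal C=\{\Phi>c_0,\ |x|>A\}. \tag{16}$$

Thus a $\delta$-solution cannot leave the open set $\mathcal C$, and every point of $\mathcal C$ is explosive.

Let $x_0$ be explosive, and choose $c_0$ below the corresponding liminf. The exact solution lies in $\mathcal C$ at some time $s_0$. By Gronwall's inequality, for small $\delta$, the $\delta$-solutions started near $x_0$ stay bounded up to time $s_0$ and lie in $\mathcal C$ at that time. The first two bounds now follow by integrating (16), and the third follows from $\Phi>c_0$. Applied to exact solutions, this argument also proves openness. ∎

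**Theorem 4.2 (Probability of explosion).** *The function $\mathfrak p$ is positive and lower semicontinuous on $\mathcal P$. Moreover, $\mathfrak p(P_K)=1$ whenever*

$$P_1=0,\qquad P_k=\kappa p_kP_{k-1}+c\,t_k+c_k,\qquad \kappa>0,\ c\ne0,\ c_k\in\mathbb R. \tag{17}$$

*In particular, $\mathfrak p(Q)=1$ for every skewed sigmoid with $\nu=0$.*

*Proof.* Positivity follows from Lemma 4.1, since $\xi$ has a positive density and $P(\xi')\ne0$ almost surely. Exact solutions for a polynomial close to $P$ are $\delta$-solutions for $P$. Hence a point explosive for $P$ is explosive for all nearby polynomials in $\mathcal P$, and Fatou's lemma gives semicontinuity.

For (17), we prove the following by induction on $k$. For almost every initial point, the maximal solution of $x'=\nabla P_k(x)$ in $\mathbb R^{2k-2}$ has $|x|\to\infty$ at both ends of its time interval, with $P_k\asymp|x|^{k-1}$ at the forward end and $-P_k\asymp|x|^{k-1}$ at the backward end. For $k=K$, this says that almost every point is explosive for both $P_K$ and $-P_K$.

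The claim holds for $k=2$, because $P_2$ is affine and nonconstant. For $k\ge3$, write $x=(z,p,q)$, so that

$$P_k=p\,(\kappa P_{k-1}(z)+3c)+\sqrt{18}\,c\,q+c_k.$$

Let $z(u)$, for $u_-<u<u_+$, be the solution for $P_{k-1}$ through the initial value of $z$. We may assume that it satisfies the claim. The solution for $P_k$ moves along this same curve. It equals $(z(u(s)),p(s),q(s))$, where

$$u'=\kappa p,\qquad p'=\kappa W'(u),\qquad q'=\sqrt{18}\,c,\qquad W'(u):=P_{k-1}(z(u))+3c/\kappa.$$

The function $W$ is strictly convex, since $P_{k-1}$ increases strictly along $z$. Euler's identity gives

$$\frac d{du}|z|^2=2(k-2)P_{k-1}(z)+O(|z|^{k-3}).$$

Hence $W\asymp|z|^2\to\infty$ as $u\to u_\pm$.

The energy $E=p^2/2-W(u)$ is conserved. Discard the at most two values of $p(0)$ for which $E=-\min W$. If $E>-\min W$, then $|u'|$ is bounded below. If $E<-\min W$, then $u$ stays away from the minimizer of $W$, so $|p'|$ is bounded below. In both cases, at each end of the time interval, $u$ tends to $u_+$ or $u_-$, and $|p|\asymp|z|$.

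At the forward end, $u\to u_\pm$ forces $\pm p>0$, while $\pm P_{k-1}\asymp|z|^{k-2}$. Thus $pP_{k-1}\asymp|z|^{k-1}$. At the backward end, the sign of $p$ is reversed. Finally, $|q'|/|p'|\to0$, so $q=o(|z|)$ and $|x|\asymp|z|$. Fubini's theorem completes the induction. ∎

**Example 4.3.** Normalize the following functions to have Gaussian mean zero and variance one. Both examples use $\langle\tanh'''\rangle=\operatorname{Cov}(\operatorname{sech}^2G,G^2)<0$.

(a) Choose an even $\psi\in C_c^\infty$ with $\operatorname{Cov}(\psi(G),G^2)=0$ and $\operatorname{Cov}(\psi(G),\tanh^2G)\ne0$. This is possible because $1$, $u^2$ and $\tanh^2u$ are linearly independent. For small $\epsilon\ne0$, the function $\tanh+\epsilon\psi$ is a sigmoid with $\nu=0$. Its third central moment is $3\epsilon\operatorname{Cov}(\psi(G),\tanh^2G)+O(\epsilon^2)$, so it is skewed. Hence $\mathfrak p(Q)=1$.

(b) The third central moment of $\tanh(G+b)$ is $-3b\operatorname{Var}(\tanh^2G)+O(b^2)$, so $\tanh(\cdot+b)$ is skewed for small $b\ne0$. By parity, the numbers $\chi_3$, $\nu$ and $\langle\phi''''\rangle$ vanish at $b=0$. It follows from (3) that $\alpha_k=O(b)$ and $\beta_k=\text{const}+O(b)$, coefficientwise. Thus $Q/b$ converges to a polynomial of the form (17). By semicontinuity, $\mathfrak p(Q)\to1$ as $b\to0$.

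## 5 Saturation of Online SGD

### 5.1 Setup and Main Result

**Theorem 5.1 (Saturation).** *Let $K\ge5$, and suppose Assumptions 2.1 and 2.2 hold. Fix $\eta_0,\varepsilon>0$, and run (2) with any step size $0<\eta\le\eta_0d^{-5/2}$. Put $T_d=\exp(d^{1/(2K)})$ and $\varsigma=\operatorname{sgn}\bar y$. With probability at least $\mathfrak p(Q)-o(1)$ over the teacher, the initialization and the samples, the following hold.*

1. *For all $n$ with $\eta n\le T_d$ and all $k$, we have $|m_k(n)|\le d^{-1/5}$ and $\|w_k^n-w_k^0\|\le d^{-1/14}$.*
2. *For all $n$ with $d\log d\le\eta n\le T_d$, we have $\|f_{w^n}-\phi(\varsigma\infty)\|_{L^2}\le\varepsilon$.*

**Roadmap.** The gain $\Gamma$ multiplies the mean drift, the signal and the noise alike, so we measure time by the accumulated gain. On this clock, $x(w^n)$ follows the flow of $\varsigma Q$ and explodes. The output saturates once $R^{K-1}\gg d$. This happens while the student is still regular, and from then on the clock nearly stops.

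### 5.2 One-step stochastic estimates

Write $\Delta$ for the increment over one step, and $\mathbb E_n$ for expectation given the past. Bounds on increments are conditional on the past. Define

$$t_k^{(r)}=d\sum_j\theta_k(j)^{3-r}w_k(j)^r\qquad(0\le r\le3),$$

so that $t_k^{(3)}=t_k$. The next lemma, proved in Appendix A, holds for all $K\ge3$ and allows the label to be shifted by a bounded constant.

**Lemma 5.2.** *Let $\theta$ and $w$ be regular. Suppose that $\eta\langle g_k,z\rangle\preceq\varrho\|z\|$ for all $z\in\mathbb R^d$, where $\varrho\le1/d$.*

*(a) Let $F$ be $p_k$, $\sqrt d\,m_k$, or $t_k^{(r)}$ with $r\ge1$, and let $v$ be its spherical gradient. Then $\|v\|=O(\sqrt d)$, $\Delta F\preceq\sqrt d\,\varrho$, and*

$$\mathbb E_n\Delta F=\eta\,\partial_v\mathcal L+I_F+O\big(d\varrho^2(1+|F|)\big).$$

*The term $I_F$ vanishes for linear $F$ and is always $O(d^{3/2}\varrho^2)$. It is $O(d\eta^2)$ if $k\ge2$ and $R(\theta),R(w)$ are bounded.*

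*(b) Let $v=e_j-w_k(j)w_k$, placed in layer $k$. Then $\Delta w_k(j)\preceq\varrho$ and*

$$\mathbb E_n\Delta w_k(j)=\eta\,\partial_v\mathcal L+O\big(d\varrho^2(|w_k(j)|+d^{-1/2})\big).$$

*For this direction, $|\dot x|\le C(1+dw_k(j)^2)$ and $\mathsf e_v\le2|\theta_k(j)|+2|w_k(j)|$.*

We also use Burkholder's inequality [Bur73]. For a martingale started at zero and $r\ge2$,

$$\mathbb E\sup_n|M_n|^r\le C_r\,\mathbb E\Big[\Big(\sum_n\mathbb E_n(\Delta M)^2\Big)^{r/2}+\sum_n|\Delta M|^r\Big].$$

Consequently, if $\Delta M\preceq\varrho_n$ with $\varrho_n$ predictable and $\sum_n\varrho_n^2\le V$ surely, then

$$\sup_n|M_n|\preceq\sqrt V. \tag{18}$$

This bound does not depend on the number of steps.

### 5.3 Proof of Theorem 5.1

**Initial event.** Put $\iota=d^{-1/2}\log d$. With probability $1-o(1)$, we have $|m_k(0)|\le\iota/2$, and every vector $z$ among the $\theta_k$ and $w_k^0$ satisfies

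$$\|z\|_\infty\le\iota/2,\qquad d\|z\|_4^4=3+o(1),\qquad d^2\|z\|_6^6\le16.$$

We further require that $|x(\theta)|<A$ and $|Q(x(\theta))|>1/A$. Then (6) gives $|\bar y|\asymp1/d$ and $\varsigma=\operatorname{sgn}Q(x(\theta))$. Finally, we require that $x(w^0)$ lie in a fixed finite union of the balls that Lemma 4.1 provides for $\varsigma Q$.

By choosing $A$ and the balls, the limit inferior of the probability of this event can be made as close to $\mathfrak p(Q)$ as we wish. It therefore suffices to prove the conclusions with conditional probability $1-o(1)$. The constants below may depend on these choices and on $\eta_0$.

**Clocks and stopping time.** Let $R_n,\Gamma_n,b_n,x_n$ refer to $w^n$. Define $s_0=\ell_0=0$ and

$$\Delta s=\frac{\eta|\bar y|\Gamma_n}\kappa\asymp\frac{\eta\Gamma_n}d,\qquad\Delta\ell=R_n^{K-2}\Delta s\le C\eta\Gamma_n.$$

Let $\tau\le\infty$ be the first $n$ at which one of the following fails:

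$$R_n\le R_*,\qquad\max_k\|w_k^n-w_k^0\|_\infty\le d^{-4/7},\qquad\max_k|m_k(n)|\le R_n\iota,\qquad\ell_n\le R_*\log d. \tag{19}$$

For $n<\tau$, Minkowski's inequality shows that $w^n$ is regular and that $d\|w_k^n\|_4^4=3+o(1)$. We also have $\|w^n_k\|_\infty\le\iota$, $\mathsf e\le2R\iota$ and $R\le d^{2/7}$.

By (5) and (9), Lemma 5.2 applies with $\varrho=\eta\Gamma(1+R^{K-2}/\sqrt d)=O(d^{-2})$. Since $\eta\le\eta_0d^{-5/2}$ and $R^{K-2}=o(d)$,

$$d^{3/2}\varrho^2\le C\,\Delta s\,(1+R^{2K-4}/d)=O(\Delta s)+o(\Delta\ell). \tag{20}$$

**Drift of the summary statistics.** Let $F$ be a coordinate of $x$ or one of the $\sqrt d\,m_k$, and let $v$ be its spherical gradient. Then $\|v\|=O(\sqrt d)$ and $|\dot x|=O(d)$. We estimate each term of Lemma 5.2(a), splitting $\mathcal L$ as in (1).

- By (8), the mean term contributes $\varsigma\langle\nabla Q(x),\dot x/d\rangle\Delta s+o(\Delta\ell)$.
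- By Lemma 3.3, the covariance contributes at most
$$Cd\,\Delta s\,\big(\mathsf e^{K-1}\sqrt d+\mathsf e^KR^{K-2}\big)\le C\Delta\ell\,\big(d^{3/2}R\iota^{K-1}+d(R\iota)^K\big)=\widetilde O(d^{-1/14})\,\Delta\ell.$$
The last equality uses $K\ge5$.
- By (20), the retraction term is $\widetilde O(Rd^{-1/2})\Delta\ell=o(\Delta\ell)$.
- By (20), $I_F=o(\Delta\ell)$ along sequences with $R\to\infty$. If $R$ is bounded, then $\Gamma\asymp1$ and $I_F=O(d\eta^2)=O(d^{-1/2}\Delta s)$. Hence $I_F=o(\Delta\ell)$ uniformly.

The Euclidean gradients of $p_k$ and $q_k$ are $\mathbf 1$ and $(dw_k^{\odot2}-\mathbf 1)/\sqrt2$. They are orthogonal, their squared norms are $d(1+o(1))$, and their radial components are $O(R)=o(\sqrt d)$. So if $F$ is the $i$-th coordinate of $x$, then $\dot x/d=e_i+o(1)$. We conclude that

$$\mathbb E_n\Delta x=\big(\varsigma\nabla Q(x_n)+o(R_n^{K-2})\big)\Delta s,\qquad\sqrt d\,|\mathbb E_n\Delta m_k|\le C\Delta\ell. \tag{21}$$

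**Drift of the coordinates.** In Lemma 5.2(b) we have $|\dot x|=\widetilde O(1)$ and $\mathsf e_v=O(\iota)$. The mean term and the retraction term are therefore $\widetilde O(\Delta\ell/d)$. The covariance term is

$$\widetilde O\big(d\,\Delta s\,(R\iota)^K\big)=\widetilde O(R^2d^{-3/2})\,\Delta\ell=\widetilde O(d^{-13/14})\,\Delta\ell.$$

Since $\sum_{n<\tau}\Delta\ell=\widetilde O(d^{2/7})$, the total drift of each coordinate up to $\tau$ is $\widetilde O(d^{-9/14})=o(d^{-4/7})$.

**Martingales.** By (20), $\sum_{n<\tau}\varrho_n^2=\widetilde O(d^{-17/14})$. By (18), the supremum of the stopped martingale part of each coordinate is $\preceq\widetilde O(d^{-17/28})$. For $x$ and $\sqrt d\,m_k$, it is $\preceq\widetilde O(d^{-3/28})$.

Apply Markov's inequality with a large moment, and take a union bound over the $Kd$ coordinates. With probability $1-o(1)$, these martingales are respectively $o(d^{-4/7})$ and $o(1)$ at all times $n\le\tau$. The rest of the proof is deterministic on this event.

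**Closing the bootstrap.** Interpolate linearly the points $x_0+\sum_{i<n}\mathbb E_i\Delta x$, placed at the times $s_n$. On $[s_n,s_{n+1}]$, this curve stays within $o(1)$ of $x_n$. By (21), it is an $o(1)$-solution for $\varsigma Q$. Lemma 4.1 gives, for all finite $n\le\tau$,

$$s_n\le C,\qquad\ell_n\le CR_n,\qquad\varsigma Q(x_n)\ge cR_n^{K-1}\ \text{ if }R_n\ge C. \tag{22}$$

In addition, (21) gives

$$|R_n-R_i|\le C(\ell_n-\ell_i)+o(1)\qquad(i\le n\le\tau). \tag{23}$$

Suppose that $\tau<\infty$. The second condition of (19) holds at $\tau$ by the coordinate bounds. The third holds because

$$\sqrt d\,|m_k(\tau)|\le\tfrac12\log d+C\ell_\tau+o(1)\le R_\tau\log d.$$

The fourth holds because $\ell_\tau\le CR_\tau\le C(R_*+1)$. Hence the only possible exit is $R_\tau>R_*$.

**Freezing.** For $n<\tau$, (6) at layer $K-1$ gives

$$\kappa d\,b_n=\kappa p_K\alpha_{K-1}+o(R_n^{K-1})=Q(x_n)+O(R_n^{K-2})+o(R_n^{K-1}).$$

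Together with (22), this yields

$$|b_n|\le CR_n^{K-1}/d,\qquad\varsigma b_n\ge cR_n^{K-1}/d\ \text{ if }R_n\ge C. \tag{24}$$

Now $R_*^{K-1}/d=d^{1/(2K-3)}$. By (5) and the decay of $\phi'$, each step with $R_n\ge R_*/2$ has

$$\Delta\ell\le C\eta\exp\big(-cd^{1/(2K-3)}\big).$$

By (23), the last passage from $R_*/2$ to $R_*$ increases $\ell$ by at least $cR_*$. Therefore $\eta\tau>T_d$ for large $d$. Conclusion 1 follows from (19), since $R_*\iota\le d^{-3/14}\log d\le d^{-1/5}$.

**Saturation.** Let $d\log d\le\eta n\le T_d$. Since $s_n\le C$, some $i<n$ has $\Gamma_i\le C/\log d$. As $\phi'$ is positive and continuous, (5) forces $|b_i|\to\infty$. By (24), $R_i^{K-1}/d\to\infty$.

By (22) and (23), $R_i\le C(1+\ell_i)\le C(1+\ell_n)\le CR_n$. So (24) gives $\varsigma b_n\to\infty$, uniformly in $n$. The fluctuations of $Y_K$ are uniformly subgaussian, and conclusion 2 follows. ∎

**Remark 5.3.** All the estimates are uniform in $\eta$. Letting $\eta\to0$ at fixed $d$ shows that Theorem 5.1 also holds for the population gradient flow. The failure is therefore not caused by sampling noise.

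## 6 Weak Recovery Below the Critical Depth, or with Centered Labels

**Theorem 6.1 (Weak recovery).** *Let $K\ge3$, suppose Assumption 2.1 holds, and run (2) with $\eta=\eta_0d^{-K/2}$ for a fixed $\eta_0>0$. Assume one of the following:*

- *$K\le4$;*
- *$\phi$ is odd;*
- *$y=f_\theta(X)-\hat y$, where $\hat y$ is the average of $d^{K-2}$ independent raw labels.*

*Then there are $\varepsilon,p_0,C>0$ such that, for large $d$, with probability at least $p_0$, some $n\le Cd^{K-1}$ has $\min_km_k(n)\ge\varepsilon$.*

### 6.1 The signal

We first sharpen Lemma 3.3 for bounded $R$.

**Lemma 6.2.** *Let $\theta$ and $w$ be regular, with $R(\theta)$ and $R(w)$ bounded. There is a number $\Lambda=\Lambda(\theta,w)\asymp1$ such that, for every tangent $v$,*

$$\partial_v\operatorname{Cov}(f_\theta,f_w)=\Lambda\,\partial_v(m_1\cdots m_K)+O\big(\mathsf e^{K-1}r_v+\mathsf e^K\mathsf e_v\big),$$

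*where*

$$r_v=\frac{\mathsf e_v}{\mathsf e\sqrt d}+\frac{\|v\|}{\sqrt d}+\max_k\|\theta_k\odot v_k\|.$$

*In particular, the left side is $O\big(\mathsf e^{K-1}(\mathsf e_v+\|v\|/\sqrt d)\big)$.*

*Proof.* Replace each sum in (13) and (14) by its mean. By (4), (15) and $\|\theta_k\odot w_k\|=O(d^{-1/2})$,

$$\mathbb EN_k=m_k\mathbb ED_k\,\mathbb EN_{k-1}+O(\mathsf e^{k-1}d^{-1/2}),$$

$$\mathbb E\dot N_k=\partial_v(m_k\mathbb ED_k)\,\mathbb EN_{k-1}+m_k\mathbb ED_k\,\mathbb E\dot N_{k-1}+O(\mathsf e^{k-1}r_v).$$

Since $\partial_v(m_k\mathbb ED_k)=O(\mathsf e_v+\mathsf e\|v\|)$, induction gives

$$\mathbb E\dot N_K=\partial_v\prod_k(m_k\mathbb ED_k)+O(\mathsf e^{K-1}r_v).$$

Put $\Lambda=\int_0^1\prod_k\mathbb ED_k\,d\rho$. The preactivations are tight and $\phi'>0$, so $\Lambda\asymp1$. It remains to bound $\partial_v\mathbb ED_k$. We show by induction on $k$ that, for every tame function $h$ of two variables,

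$$\partial_v\mathbb Eh(Y_k^\theta,Y_k)=O(\mathsf e_v+\|v\|/\sqrt d).$$

Insert (10) into $\mathbb E[\dot Y_k\,\partial_2h(Y_k^\theta,Y_k)]$, and apply the bivariate form of Lemma 3.1 with $L=1$.

- The terms of order zero add up to $\mathbb E\dot Y_k\,\mathbb E\partial_2h$, which is $O(\|v\|/\sqrt d)$ by (11).
- The first-order terms from the first sum carry a factor $\langle v_k,\theta_k\rangle=O(\mathsf e_v)$ or $\langle v_k,w_k\rangle=0$.
- Those from the second sum carry a factor $\operatorname{Cov}(\dot Z_{k-1},Z^\theta_{k-1})$ or $\operatorname{Cov}(\dot Z_{k-1},Z_{k-1})$. These vanish for $k=1$, and otherwise the induction hypothesis bounds them.
- The remainders are $O\big(\|v\|(\|\theta_k\|_4^2+\|w_k\|_4^2)\big)=O(\|v\|/\sqrt d)$, by Cauchy–Schwarz and (9). ∎

### 6.2 Proof of Theorem 6.1

Let $a$ be a large constant. The other constants in the estimates below do not depend on $a$.

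**Initial event.** Require that $\sqrt d\,m_k(0)\in[a,2a]$, and that $d^2\|\theta_k\|_6^6$ and $d^2\|w_k^0\|_6^6$ be at most $16$. For $k\ge2$, require also that $p_k(\theta)$, $p_k(w^0)$ and the initial values of $t_k^{(0)},\dots,t_k^{(3)}$ lie in $[-1,1]$.

The rescaled overlaps and the statistics $p_k,t_k^{(r)}$ are asymptotically normalized sums of distinct centered monomials in two independent Gaussians. They therefore have a nondegenerate joint Gaussian limit, and the event has probability bounded below.

On this event,

$$|\bar y|\le Cd^{1-K/2}. \tag{25}$$

For $K\le4$ this follows from (6), and for odd $\phi$ we have $\bar y=0$. For centered labels it holds with probability at least $1/2$ by Chebyshev's inequality, and we condition on it.

**Stopping time.** Put $\bar m_k(n)=m_k(0)+\sum_{i<n}\mathbb E_i\Delta m_k$. Let $\tau$ be the first $n$ at which $\bar m_1\ge1/a$, or at which one of the following fails:

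$$|m_k-\bar m_k|\le d^{-1/2},\qquad d^2\|w_k\|_6^6\le17,\qquad|p_k|,|t_k^{(r)}|\le2\ \ (k\ge2). \tag{26}$$

Before $\tau$, the quantity $R$ is bounded, and Lemma 5.2 applies with $\varrho=\eta$.

**Growth of the overlaps.** We claim that up to time $\tau$ the $\bar m_k$ increase and stay within a factor $2$ of each other. Suppose that this holds up to time $n<\tau$. Then $\mathsf e\asymp\bar m_k\in[a/\sqrt d,2/a]$.

For $v=\theta_k-m_kw_k$, we have $\dot m_k=1-m_k^2$ and $r_v+\mathsf e\,\mathsf e_v=O(1/a)$. By (8) and (25), the mean term of $\partial_v\mathcal L$ is $O(|\bar y|/\sqrt d)=O(\mathsf e^{K-1}/a)$. The retraction term for $m_k$ is $O(d\eta^2\mathsf e)=O(\eta\,\mathsf e^{K-1}/a)$. Lemma 6.2 now gives

$$\Delta\bar m_k=\eta\Lambda\prod_{l\ne k}\bar m_l\;(1+O(1/a)).$$

For large $a$, the increments of the squares $\bar m_k^2$ are thus positive and within a factor $4$ of each other. This propagates the claim.

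It follows that $\Delta\bar m_1\asymp\eta\bar m_1^{K-1}$, so $\bar m_1^{2-K}$ decreases by at least $c\eta$ at each step. Hence $\eta\tau\le C(\sqrt d/a)^{K-2}$, which gives $\tau\le Cd^{K-1}/a$. With (25), we obtain the sure bound

$$\sum_{n<\tau}\gamma_n\le\frac Ca,\qquad\gamma_n:=\eta\,\mathsf e^{K-1}+\eta|\bar y|+d\eta^2. \tag{27}$$

**Propagation of (26).** Let $F$ be $p_k$ or $t_k^{(r)}$, with $k\ge2$ and $r\ge1$, and let $v$ be its spherical gradient. The number $\langle\theta_k,\nabla F\rangle$ equals $p_k(\theta)$ or $rt_k^{(r-1)}$, so it is bounded. The sixth-moment bounds give $\|\theta_k\odot\nabla F\|=O(1)$. The radial part of $\nabla F$ is bounded too, and so $\mathsf e_v=O(1)$. By Lemmas 5.2 and 6.2 and by (8),

$$|\mathbb E_n\Delta F|\le C\gamma_n,\qquad|\mathbb E_n\Delta w_k(j)|\le C\gamma_n\big(|w_k(j)|+|\theta_k(j)|+d^{-1/2}\big),$$

where the second bound holds for every layer. By (27), the total drift of $F$ is $O(1/a)$, and that of $w_k$ has $\ell^6$ norm $O(d^{-1/3}/a)$.

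We also have $d\eta^2\tau\le C/a$. By (18), the suprema of the martingale parts of $F$, $\sqrt d\,m_k$ and $\sqrt d\,w_k(j)$ are all $\preceq a^{-1/2}$. Summing sixth moments over $j$, the martingale part of $w_k$ has maximal $\ell^6$ norm $O(a^{-1/2}d^{-1/3})$ in $L^6$.

For large $a$, Markov's inequality shows that (26) still holds at $\tau$ with probability at least $1/2$. On that event $\bar m_1(\tau)\ge1/a$, and therefore $\min_km_k(\tau)\ge1/(3a)$. ∎

## 7 Conclusions and Future Directions

The search phase of a deep network is not idle. In the MSIM, a label mean of order $1/d$ acts on a time scale that does not depend on depth, while each added layer delays the signal by a factor $\sqrt d$. From depth five on, the mean can saturate the student before any feature is learned. The analogy between its SGD dynamics and those of Tensor PCA therefore holds at all depths only once the zeroth chaos is removed.

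Several questions remain. We expect $\mathfrak p(Q)=1$ for every skewed sigmoid, but for $\nu\ne0$ we have proved only positivity and semicontinuity. For centered labels we have proved weak recovery, and strong recovery is open. Finally, our results are asymptotic in $d$ and concern sigmoids. They make no prediction for the GeLU experiments of [Bru26, DB26], and the fate of a student whose activation does not saturate is also open.

## References

- [Bar86] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* 72, 1986.
- [BDS21] A. Brock, S. De, S. L. Smith. Characterizing signal propagation to close the performance gap in unnormalized ResNets. ICLR, 2021.
- [BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22, 2021.
- [BGJ22] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS, 2022.
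- [Bru26] J. Bruna. The Multiscale Single-Index Model: a stylized model for hierarchical feature learning. arXiv:2607.03347.
- [BS26] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- [Bur73] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
- [Cha14] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- [DB26] G. Dai, J. Bruna. The Multiscale Single-Index Model: an MSE analysis of online SGD dynamics. arXiv:2611.09682.
- [DH19] Z. Dai, R. Heckel. Channel normalization in convolutional neural network avoids vanishing gradients. arXiv:1907.09539.
- [GB10] X. Glorot, Y. Bengio. Understanding the difficulty of training deep feedforward neural networks. AISTATS, 2010.
- [GJ25] R. Gheissari, A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. Preprint, 2025.
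- [KKP96] A. Khorunzhy, B. Khoruzhenko, L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37, 1996.
- [LBOM98] Y. LeCun, L. Bottou, G. Orr, K.-R. Müller. Efficient BackProp. In *Neural Networks: Tricks of the Trade*, 1998.
- [OS18] S. Oymak, M. Soltanolkotabi. End-to-end learning of a convolutional neural network via deep tensor decomposition. arXiv:1805.06523.
- [Sha19] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.

## Appendix A. Deferred Proof of Lemma 5.2

Drop the layer index, and put $u=\eta g$. Since $u\perp w$, the new iterate is $(1-\lambda)(w+u)$, where $0\le\lambda\le\min\{1,\|u\|^2\}$. In particular $\lambda\preceq d\varrho^2$.

**Part (b).** We have $\Delta w(j)=u(j)-\lambda(w(j)+u(j))$, which gives the first two claims. The last two follow from the identities

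$$\dot p=1-w(j)p,\qquad\dot t=3dw(j)^2-3w(j)t,\qquad\theta\odot v=\theta(j)e_j-w(j)\,\theta\odot w,$$

together with $|p|,|t|=O(\sqrt d)$.

**Part (a).** Each $F$ is homogeneous of degree $r\le3$ in $w$. By regularity, $|F|$ and $\|\nabla F\|$ are $O(\sqrt d)$. The Hessian of $F$ is $d\operatorname{diag}(z)$, with $z\in\{0,2\theta,6w\}$.

The new value of $F$ is $(1-\lambda)^rF(w+u)$. The linear, quadratic and cubic terms of $F(w+u)-F(w)$ are respectively

$$\preceq\sqrt d\,\varrho,\qquad\preceq d^{3/2}\varrho^2,\qquad\preceq d^2\varrho^3\le d\varrho^2.$$

The factor $(1-\lambda)^r$ changes the value by $\preceq d\varrho^2(1+|F|)$. This proves the expansion and the increment bound, with

$$I_F=\tfrac12d\eta^2\sum_jz(j)\,\mathbb Eg(j)^2.$$

It remains to treat the case where $k\ge2$ and $R(\theta),R(w)$ are bounded. Then all filters above the first layer have bounded $\|\cdot\|_*$ norm, and so does $z$. It suffices to prove that

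$$\Big|\sum_jz(j)\,\mathbb Eg(j)^2\Big|\le C\|z\|_*. \tag{28}$$

Let $\theta$ and $w$ range over a bounded $\|\cdot\|_*$-ball in $\mathbb R^d$, with the other layers fixed. By (4) and induction over the layers, the variables $y$ and $f_w$ are $\preceq1$. So are their first and second derivatives in directions of bounded $\|\cdot\|_*$ norm.

Put $U_j=y\,\partial f_w/\partial w(j)$. Since $\|e_j\|_*=2$ and $\|w\|_*=O(1)$, we obtain $U_j\preceq1$ and $g(j)-U_j\preceq|w(j)|$. Moreover, the map $(\theta,w)\mapsto U_j$ is Lipschitz from $\|\cdot\|_*$ to $L^2$.

Put $\pi_j=|\theta(j)|+|w(j)|$, and let $i$ minimize $\pi_i$. Swapping the entries $i$ and $j$ in both $\theta$ and $w$ is a displacement of $\|\cdot\|_*$ norm $O(\pi_j)$. By the permutation symmetry of $X$, it exchanges the laws of $U_i$ and $U_j$. Hence

$$\mathbb Eg(j)^2=\mathbb EU_i^2+O(\pi_j).$$

Multiply by $z(j)$ and sum over $j$. The first term contributes $O(|\sum_jz(j)|)$, and the second contributes $O(\|z\|)$ because $\|\pi\|\le2$. This proves (28). ∎
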